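# The Large-Window Law of the OSPA Metric for Local Multi-Target Trackers

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional tracker trained on a small window has been reported to score 29% better in the optimal sub-pattern assignment (OSPA) metric on a larger window. We show that the metric itself produces an improvement with window size. Consider the standard planar model with Poisson targets, missed detections, and clutter wherever detections can occur. Fix a shift-equivariant tracker with a finite receptive field and bounded output density, run it without padding, and let the OSPA cutoff exceed half its stride. We prove that its expected score on a window of width $w$ is $\mathsf O_\infty+\kappa/w+o(1/w)$ with $\kappa>0$. We also find the limit law of the score, which is not Gaussian when estimates and targets have equal intensity.

These results follow from an analysis of Euclidean bipartite matching with a finite cutoff, at every density and in every dimension $d\ge2$. For stationary ergodic scenes in which inserting and deleting targets preserves null events, the infinite optimal matching is unique and locally determined, and the expected cost has a surface term. For scenes generated locally from independent inputs, which include two independent Poisson processes, the cost also satisfies a central limit theorem.

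## 1. Introduction

Multi-target tracking (MTT) turns cluttered sensor measurements into a set of estimated target positions. Trackers are usually compared with the OSPA metric [1], which matches estimates to targets, truncates distances at a cutoff, and divides by the size of the larger set. Because of this normalization, OSPA is commonly read as an error per target.

Owerko et al. [2, 3] train a convolutional neural network (CNN) on a window of width 1 km and run it on windows of width up to 5 km. They prove that, without padding, the image loss does not increase under this transfer. Their experiments show something that the bound does not predict: the mean OSPA falls from 215 m to 152 m. To interpret such a result, one must know how the score of a *fixed* tracker depends on the window.

The difficulty is that OSPA is not a sum of local terms. Its normalization couples distant targets [4], an effect that the generalized metric GOSPA [5] removes. The assignment couples them too, since moving one point can change a long chain of matched pairs. When the cutoff is small relative to the target spacing, the assignment splits into small clusters and stabilization methods [6] apply. Practical cutoffs are much larger. In [2], a disc whose radius is the cutoff contains about eight targets.

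Random Euclidean matching has mostly been studied for independent samples without a cutoff, where the leading order of the cost is well understood [7, 8, 9]. The central limit theorem of [10] has a degenerate limit when the two samples have the same law. Infinite locally optimal matchings are studied in [11], which leaves their uniqueness open above dimension one. For the traveling salesperson problem, the order of the boundary effect is found in [12].

Matching with a cutoff is better understood when the edge weights are independent. Wästlund [13] proves insensitivity to boundary conditions in the mean-field model, and Cao [14] derives a central limit theorem. The closest work to ours is by Krishnan and Ray [15], who prove ground-state uniqueness and a central limit theorem for the lattice monomer-dimer model. In tracking, the weights are tied together by geometry, and the estimates depend on the targets through an arbitrary algorithm.

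In this paper, we prove that the optimal assignment is locally determined at every density and every finite cutoff. The main hypothesis is that the estimates leave the presence of each target uncertain, which missed detections and clutter guarantee. We deduce a two-term expansion of the cost and, for local trackers, a central limit theorem and the large-window law of OSPA. To our knowledge, these results are new at general density even for two independent Poisson processes. They do not cover the window-wide $k$-means step of [2] or padded inputs, so we do not claim to account for the size of the reported improvement.

## 2. Problem Overview

A *scene* $\omega=(X,Y)$ consists of two locally finite subsets of $\mathbb R^d$, $d\ge2$. These are the targets $X$ and the estimates $Y$ at a fixed time. We write $\omega+x$ for the scene with an added target, and $\omega-F$ for the scene with the points of $F$ removed.

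A strided CNN commutes with the translations of a square lattice. We take its period as the unit of length and call the cubes $k+[0,1)^d$, $k\in\mathbb Z^d$, *cells*. Fix an order $p\ge1$ and a cutoff $c>1/2$. The bound on $c$ ensures that estimates can be matched across cell boundaries. It is no restriction for scenes that are stationary under all translations, since the unit can then be chosen freely.

For an integer $w$, let $\mathcal C_w=[0,w)^d$. Let $N_w^X$ and $N_w^Y$ count the targets and estimates in $\mathcal C_w$, and put $N_w=\max(N_w^X,N_w^Y)$. The OSPA score $\mathsf O_w$ is given by

$$
\mathsf O_w^p=\frac1{N_w}\Big(\min_\pi\sum_{(x,y)\in\pi}\min(c,|x-y|)^p+c^p\,|N_w^X-N_w^Y|\Big), \tag{1}
$$

where $\pi$ ranges over injections of the smaller set in the window into the larger. We set $\mathsf O_w=0$ if both are empty. Our goal is to describe $\mathsf O_w$ as $w$ grows while the scene stays fixed.

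## 3. Optimal Matchings for Multi-Target Tracking

Join a target $x$ to an estimate $y$ by an *edge* if $|x-y|<c$, and give the edge the weight

$$W(x,y)=c^p-|x-y|^p.$$

A *matching* is a set of edges with no common endpoints. We write $W(M)$ for the total weight of a finite matching $M$. For a collection $S$ of points with finitely many edges, let $g(S)$ be the largest weight of a matching of $S$. With $G_w=g(\omega\cap\mathcal C_w)$ and $N_w>0$, equation (1) becomes

$$
\mathsf O_w^p=c^p-G_w/N_w. \tag{2}
$$

The $p$-th power of GOSPA, in its usual form, is $\frac{c^p}{2}(N_w^X+N_w^Y)-G_w$.

On the whole space the total weight is infinite. We call a matching of $\omega$ *locally optimal* if no change of finitely many edges increases its weight.

## 4. A Large-Window Approach to Tracking Error

We model the scene as a random process that satisfies the following assumptions.

**Assumption 1.** The scene is stationary and ergodic under $\mathbb Z^d$. The mean numbers $\lambda_X,\lambda_Y$ of targets and estimates per cell are positive and finite.

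**Assumption 2.** For every measurable set $E$ of pairs $(x,\omega)$,

$$
\mathbb E\sum_{x\in X}\mathbf 1_E(x,\omega-x)=0\quad\Longleftrightarrow\quad\int_{\mathbb R^d}\mathbb P\big((x,\omega)\in E\big)\,dx=0 .
$$

Assumption 2 is a form of insertion and deletion tolerance [16] for the targets, with the estimates held fixed. It reflects the facts that any target may go undetected and any detection may be clutter. It places no regularity requirement on the tracker.

**Theorem 1.** *Under Assumptions 1 and 2, almost surely $\omega$ has exactly one locally optimal matching $M$. Moreover, every point $z$ has a finite radius $R(z)$ with the following property. For every finite $S$ with $\omega\cap B(z,R(z))\subset S\subset\omega$, the optimal matching of $S$ is unique and agrees with $M$ at $z$.*

Agreement at $z$ means that $z$ has the same partner in both matchings or is unmatched in both. We take $R(z)$ to be the least such positive integer. Let $\alpha$ be the expected weight of the edges of $M$ whose target lies in a given cell.

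**Theorem 2.** *Under Assumptions 1 and 2, $G_w/w^d\to\alpha>0$ almost surely, and there is a constant $\beta>0$ such that*

$$
\mathbb E\,G_w=\alpha w^d-\beta w^{d-1}+o(w^{d-1}). \tag{3}
$$

Thus the expected $p$-th power of GOSPA per unit volume exceeds its limit by $\beta/w+o(1/w)$, whether or not the tracker is local. OSPA is a ratio, so we must also control fluctuations. This takes two more assumptions.

**Assumption 3.** The scene is a shift-equivariant function of i.i.d. inputs $(\xi_k)_{k\in\mathbb Z^d}$. Let $K$ be the number of points that appear or disappear when $\xi_0$ is resampled. Both $K$ and the number of points in a cell have finite second moments.

**Assumption 4.** There are a decomposition $X=X'\cup\Pi$ and a random function $\nu>0$, jointly stationary with the scene, such that $\Pi$ is conditionally Poisson with intensity $\nu$ given $(X',Y,\nu)$.

Assumption 3 expresses locality of the tracker. In Assumption 4, $\Pi$ stands for the targets that were never detected.

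**Theorem 3.** *Under Assumptions 1–3,*

$$
w^{-d/2}\big(G_w-\mathbb E G_w,\;N_w^X-\lambda_Xw^d,\;N_w^Y-\lambda_Yw^d\big)\Rightarrow(\zeta_G,\zeta_X,\zeta_Y),
$$

*where the limit is a centered Gaussian vector, and the covariances converge. If Assumption 4 also holds, then $a\zeta_G+b\zeta_X+b'\zeta_Y$ has positive variance whenever $(a,b)\ne(0,0)$.*

Put $\lambda=\max(\lambda_X,\lambda_Y)$, $\mathsf O_\infty=(c^p-\alpha/\lambda)^{1/p}$ and $s^2=\operatorname{Var}(\zeta_X-\zeta_Y)$. Let $\zeta_*$ be $\zeta_X$ if $\lambda_X>\lambda_Y$, $\zeta_Y$ if $\lambda_Y>\lambda_X$, and $\max(\zeta_X,\zeta_Y)$ if the intensities are equal.

**Theorem 4.** *Let $d=2$. Under Assumptions 1–3, $\mathsf O_w\to\mathsf O_\infty>0$ almost surely, and*

$$
w(\mathsf O_w-\mathsf O_\infty)\Rightarrow\frac{\beta-\zeta_G+(\alpha/\lambda)\zeta_*}{p\lambda\,\mathsf O_\infty^{p-1}}. \tag{4}
$$

*Furthermore,*

$$
\mathbb E\,\mathsf O_w=\mathsf O_\infty+\frac\kappa w+o\Big(\frac1w\Big),\qquad
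\kappa=\frac{\beta+\mathbf 1_{\{\lambda_X=\lambda_Y\}}\,\alpha s/(\lambda\sqrt{2\pi})}{p\lambda\,\mathsf O_\infty^{p-1}}>0. \tag{5}
$$

*If Assumption 4 holds and $\lambda_X=\lambda_Y$, then $s>0$ and the limit in (4) is not Gaussian.*

The first term of $\kappa$ comes from matched pairs that the window separates. The second comes from the random difference between the two counts. In the plane, these effects and the fluctuations of the score all have order $1/w$.

The proofs are in the appendices. The central step compares two extreme boundary conditions, one rich in targets and one rich in estimates, as is done in the mean-field setting [13]. A counting argument shows that a new target has positive value in the same region under both. This region is a union of balls whose radii encode the values of the estimates, so the two boundary conditions agree on every ball that is exposed. We then insert targets to shrink the exposed balls until no ball remains hidden.

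## 5. Application to Convolutional Trackers

Consider the model of [2] on the whole plane, over finitely many scans. Sensors, initial targets and births form independent homogeneous Poisson processes. Targets move and die independently, according to a translation-invariant law. A sensor has bounded range, detects each target in range independently with probability $p_D<1$, and reports Poisson clutter with a finite mean. All sensors follow the same model relative to their positions.

We require the law of a detection to be absolutely continuous with respect to the clutter intensity of its sensor. For the range-bearing sensors of [2], this holds once reports outside the sensor's disc are discarded. Let $X$ be the target positions at the last scan, and let $\mathcal Z$ collect all sensors and reports.

A *tracker* is a measurable $\mathbb Z^2$-equivariant map from $\mathcal Z$ to a set $Y$ of positive finite intensity. It is *local* if its estimates in each cell are bounded in number and depend only on the sensors within a fixed distance and their reports.

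**Proposition 1.** *In this model, every tracker satisfies Assumptions 1, 2 and 4, and every local tracker satisfies Assumption 3. Two independent homogeneous Poisson processes in $\mathbb R^d$ satisfy all four assumptions.*

A fully convolutional network is a local tracker if its input pulses have bounded support, it sees its whole receptive field, and its estimates are extracted by a local rule such as peak picking. Its expected image loss per pixel is then the same on every window $\mathcal C_w$. Nevertheless, (5) gives $\mathbb E\,\mathsf O_{2w}<\mathbb E\,\mathsf O_w$ for all large $w$, whatever its weights.

Equation (5) also suggests a correction. The statistic $2\mathsf O_{2w}-\mathsf O_w$ estimates the window-independent score $\mathsf O_\infty$ with bias $o(1/w)$.

## 6. Conclusions

We determined how OSPA depends on the evaluation window for a fixed local tracker in the standard planar model. Its mean approaches a limit from above at the exact rate $1/w$, so a lower score on a larger window does not by itself indicate better tracking. The underlying result is that Euclidean matching with a cutoff is locally determined at every density, provided that targets can be inserted and deleted. Our argument gives no tail bound for $R(z)$ and no rate for the remainder in (3). Those questions remain open, as do padded inputs and window-wide extraction rules.

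## Appendix A. Proof of Theorem 1

### A.1 Null events and ties

**Lemma 1.** *(a) If a property holds almost surely for $\omega$, then almost surely it holds for $\omega-F+I$, for every finite $F\subset X$ and Lebesgue-almost every finite tuple $I$ of new targets.*

*(b) Almost surely, distinct finite matchings have distinct weights, and no target coincides with an estimate.*

*Proof.* Let $E_0$ be a null set of scenes. Assumption 2, applied to $\mathbb R^d\times E_0$, shows that almost surely no $\omega-x$ lies in $E_0$. Applied to $\{(x,\omega):\omega+x\in E_0\}$, it shows that almost surely $\omega+x\notin E_0$ for almost every $x$. Iteration and Fubini's theorem give (a).

Two distinct finite matchings disagree at some target $x$. If their weights are equal, then $|x-y|^p$ or $|x-y|^p-|x-y'|^p$, for some estimates $y\ne y'$, belongs to a countable set determined by $\omega-x$. Both functions of $x$ are analytic and nonconstant on the connected set $\mathbb R^d\setminus\{y,y'\}$, so their level sets have zero volume. The set $Y$ also has zero volume. Assumption 2 now gives (b). ∎

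### A.2 Extreme boundary conditions

Let $S$ have finitely many edges. Inserted targets may coincide, and then count as separate vertices. The *value* of $z\in S$ is

$$m(z\mid S)=g(S)-g(S-z)\in[0,c^p].$$

We use Shapley's theorem [17]: the value of a point weakly decreases when a point of the same type is added, and weakly increases when a point of the other type is added.

Considering the possible partners of a new target $x$ gives

$$
g(S+x)-g(S)=\max\Big\{0,\ \max_{y\in S,\ |x-y|<c}\big[W(x,y)-m(y\mid S)\big]\Big\}. \tag{6}
$$

An optimal matching of $S+x$ uses an option that attains this maximum, where $0$ means leaving $x$ unmatched.

For a bounded set $\Lambda$, define

$$\omega_\Lambda^+=(X,\ Y\cap\Lambda),\qquad\omega_\Lambda^-=(X\cap\Lambda,\ Y).$$

Both have finitely many edges. By Shapley's theorem, for an estimate $y\in\Lambda$ and a finite $S$ with $\omega\cap\Lambda\subset S\subset\omega$,

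$$
m(y\mid\omega_\Lambda^-)\le m(y\mid S)\le m(y\mid\omega_\Lambda^+). \tag{7}
$$

For a target the inequalities are reversed. In both cases the interval shrinks as $\Lambda$ grows. Denote the limits as $\Lambda\uparrow\mathbb R^d$ by $m^\pm(z\mid\omega)$. They do not depend on the exhausting sequence, so they are shift-equivariant. They also inherit Shapley's monotonicity.

Put $f^\pm(x\mid\omega)=m^\pm(x\mid\omega+x)$. This is given by (6) with $m^\pm(y\mid\omega)$ in place of $m(y\mid S)$. Hence $f^\pm$ is continuous in $x$, and it is positive exactly on the union of open balls

$$
U^\pm(\omega)=\bigcup_{y\in Y}B(y,r_y^\pm),\qquad r_y^\pm=\big(c^p-m^\pm(y\mid\omega)\big)^{1/p}.
$$

We have $r_y^+\le r_y^-$ and $f^+\le f^-$.

**Lemma 2.** *Almost surely, $U^-(\omega+I)\setminus U^+(\omega+I)$ has zero volume for every finite tuple $I$ of new targets.*

*Proof.* Let $\Lambda=\mathcal C_w$, and let $n_\partial$ count the points outside $\Lambda$ within distance $c$ of it. Let $k^\pm$ be the number of edges in the optimal matching of $\omega_\Lambda^\pm$. By Lemma 1(b), a point is matched exactly when its value is positive.

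By (7), an estimate in $\Lambda$ that is matched in $\omega_\Lambda^-$ is also matched in $\omega_\Lambda^+$. Hence $k^-\le k^++n_\partial$. Monotonicity in $\Lambda$ gives

$$
\#\{x\in X\cap\Lambda:m^-(x\mid\omega)>0\}\le k^-,\qquad
k^+\le\#\{x\in X\cap\Lambda:m^+(x\mid\omega)>0\}+n_\partial .
$$

Thus at most $2n_\partial$ targets in $\Lambda$ satisfy $m^->0=m^+$. These targets form a stationary process and $\mathbb E n_\partial=O(w^{d-1})$, so almost surely there are none.

Apply Assumption 2 to $\{(x,\omega):f^-(x\mid\omega)>0=f^+(x\mid\omega)\}$. This proves the lemma for empty $I$, and Lemma 1(a) extends it to almost every $I$. Moving an inserted target by $\delta$ changes every $g(S)$ by at most $pc^{p-1}\delta$. The radii are therefore continuous in $I$, and so is the volume of $U^-\setminus U^+$ in any bounded set. The statement follows for every $I$. ∎

### A.3 The two boundary conditions agree

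**Lemma 3.** *Almost surely, $m^+(z\mid\omega-F)=m^-(z\mid\omega-F)$ for every finite $F\subset\omega$ and every $z\in\omega-F$.*

*Proof.* For $0\le\delta<c$, say that $I$ *$\delta$-saturates* an estimate $y$ if more points of $I$ lie within distance $\delta$ of $y$ than there are estimates within distance $c+\delta$ of $y$. Suppose this holds and $S\subset\omega+I$ contains $I$ and $y$. An optimal matching of $S-y$ leaves one of these targets unmatched, so

$$
m(y\mid S)\ge c^p-\delta^p. \tag{8}
$$

*Step 1: almost surely, some open ball $B_0$ is disjoint from $U^-(\omega)$.* Given $\omega$, choose $\delta>0$ so small that the closed $\delta$-balls around the estimates do not cover $B(0,c)$. The tuples $I$ that $\delta$-saturate every estimate in $B(0,2c)$ have positive measure, for a suitable length of tuple. By (8), each resulting scene $\omega+I$ has the stated property. By Lemma 1(a), the property has positive probability. It is shift-invariant, so it has probability one.

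Fix a scene with this property and the property in Lemma 2.

*Step 2: a monotone discrepancy.* For a finite tuple $I$ and a finite set $A\subset Y$, let $\omega'=\omega+I-A$ and define

$$
\Phi^\pm(I,A)=\lim_{\Lambda\uparrow\mathbb R^d}\big[g(\omega'^{\,\pm}_\Lambda)-g(\omega_\Lambda^\pm)\big],\qquad D(I,A)=\Phi^-(I,A)-\Phi^+(I,A).
$$

The limits exist because the differences telescope into values. We have $D(\emptyset,\emptyset)=0$ and

$$
\begin{aligned}
D(I+x,A)-D(I,A)&=f^-(x\mid\omega')-f^+(x\mid\omega')\ge0,\\
D(I,A\cup\{y\})-D(I,A)&=m^+(y\mid\omega')-m^-(y\mid\omega')\ge0 .
\end{aligned} \tag{9}
$$

So $D$ is nonnegative and increasing in both arguments. We omit $A$ when it is empty.

*Step 3: $D(I)=0$ for every $I$.* Take an open ball $\mathcal B$ containing $I$ and $B_0$. Only the finitely many estimates within distance $c$ of $\mathcal B$ matter below. For a tuple $J$ in $\mathcal B$, $\Phi^-(J)$ is at most $c^p$ times their number. Thus

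$$
\Phi_*=\lim_{\varepsilon\downarrow0}\ \sup\{\Phi^-(J):J\text{ in }\mathcal B,\ D(J)\le\varepsilon\}
$$

is finite. Choose $J_n$ with $D(J_n)\to0$ and $\Phi^-(J_n)\to\Phi_*$. Along a subsequence, the radii of these estimates in $\omega+J_n$ converge. Let $\bar r_y^\pm$ be the limits, and let $\bar f^\pm$ and $\bar U^\pm$ be the functions and unions of open balls that they define. These have three properties.

1. The set $(\bar U^-\setminus\bar U^+)\cap\mathcal B$ has zero volume, by Lemma 2 and continuity of volume in the radii.
2. The ball $B_0$ is disjoint from $\bar U^-$, because inserting targets can only decrease the radii.
3. No $x\in\mathcal B$ satisfies $\bar f^+(x)=\bar f^-(x)>0$. Otherwise $D(J_n+x)\to0$ while $\Phi^-(J_n+x)\to\Phi_*+\bar f^-(x)$, contrary to the definition of $\Phi_*$.

Suppose that $\bar U^-$ meets $\mathcal B$. The spheres $\partial B(y,\bar r_y^-)$ of positive radius have distinct centers, so their pairwise intersections have dimension at most $d-2$. We can therefore choose a segment from $B_0$ to $\bar U^-\cap\mathcal B$ that avoids these intersections.

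Let $z$ be the first point of the segment in the closure of $\bar U^-$. It lies on exactly one sphere, say that of $y$, and outside the closures of all the other balls. Property 1, applied near $z$, forces $\bar r_y^+=\bar r_y^-$. At points of this ball close to $z$, we then have $\bar f^+=\bar f^->0$. This contradicts property 3.

Hence $\bar f^-=0$ on $\mathcal B$. By (9) and Shapley's monotonicity,

$$
D(I)\le D(J_n+I)\le D(J_n)+\sum_{x\in I}f^-(x\mid\omega+J_n)\longrightarrow0 .
$$

*Step 4: deletions.* Given a finite $A\subset Y$, choose $I$ that $0$-saturates every point of $A$. Remove these points from $\omega+I$ one at a time. By (8), each has value $c^p$ under both boundary conditions when it is removed. Therefore

$$0\le D(\emptyset,A)\le D(I,A)=D(I)=0 .$$

Since $A$ is arbitrary, (9) gives $m^+(y\mid\omega-A)=m^-(y\mid\omega-A)$ for all $A$ and all $y\notin A$. By Lemma 1(a), this remains true after finitely many targets are deleted. That proves the lemma for estimates. For a target, $m^\pm(x\mid\omega-F)=f^\pm(x\mid\omega-F-x)$ is determined by the values of the estimates in $\omega-F-x$, so the lemma holds for targets too. ∎

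We write $m$ and $f$ for the common limits. By (7), the values in any finite sets that exhaust $\omega-F$ converge to them.

### A.4 Conclusion of the proof

For a fixed scene and almost every $x$, the numbers $0$ and $W(x,y)-m(y\mid\omega)$, with $|x-y|<c$, are distinct. This follows from the level-set argument in Lemma 1. By Assumption 2, almost surely the numbers $0$ and $W(x,y)-m(y\mid\omega-x)$ are distinct for every $x\in X$.

By Lemma 3 and (7), $m(y\mid S-x)$ is uniformly close to $m(y\mid\omega-x)$ once $S$ contains all points in a large ball. The maximizing option in (6) is then independent of $S$. This gives a radius for every target. An estimate has finitely many neighbors, so it has a radius too.

The limiting partners define a matching $M$. A finite improvement of $M$ would also improve the optimal matching of a large $S$, so $M$ is locally optimal.

Finally, let $\tilde M$ be any matching that disagrees with $M$ at $z$. Let $S$ consist of the points in $B(z,R(z))$ and their $\tilde M$-partners. No edge of $\tilde M$ leaves $S$, and the restriction of $\tilde M$ to $S$ is not optimal. Therefore

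$$
\tilde M\text{ can be strictly improved using only points of }B(z,R(z)+c). \tag{10}
$$

In particular, $\tilde M$ is not locally optimal. ∎

## Appendix B. Proof of Theorem 2

*Restricting $M$.* Let $M^w$ consist of the edges of $M$ with both ends in $\mathcal C_w$. Let $a_k$ be the expected weight of the edges of $M$ from a target in cell $0$ to an estimate in cell $k$. Only finitely many $a_k$ are nonzero, and their sum is $\alpha$. For large $w$,

$$
\mathbb E\,W(M^w)=\sum_ka_k\prod_{i=1}^d(w-|k_i|)=\alpha w^d-w^{d-1}\sum_ka_k\|k\|_1+O(w^{d-2}). \tag{11}
$$

Call a point of $\mathcal C_w$ an *orphan* if its $M$-partner lies outside the window. The symmetric difference between $M^w$ and the optimal matching of the window splits into alternating paths and cycles. Switching $M^w$ along any one of these components gives a positive gain, by optimality and Lemma 1(b). The gains add up to $G_w-W(M^w)$.

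Orphans are unmatched in $M^w$, so a component contains at most two. We can switch $M$ itself along a component after removing the $M$-edges of its orphans. Since $M$ is locally optimal, every component contains an orphan and has gain at most $2c^p$. Orphans lie within distance $c$ of the boundary, so the ergodic theorem gives $G_w/w^d\to\alpha$ almost surely.

*Existence of $\beta$.* Fix integers $n>\ell>2c$. Along each face of $\mathcal C_w$, pack disjoint lattice-aligned tiles of depth $\ell$ and side $n$ in the other directions. Keep them at distance at least $\ell$ from the other faces. They cover the boundary layer of depth $\ell$, except for a volume $O(w^{d-2})$.

For a tile $T$, let $\rho(T)$ be the largest gain obtainable from $M^w$ by changing only edges with both ends in $T$. Since $T$ is far from the other faces, stationarity shows that the law of $\rho(T)$ depends only on $\ell$, $n$ and the direction of its face. Hence

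$$\mathbb E\sum_T\rho(T)=b(\ell,n)\,w^{d-1}+O(w^{d-2})$$

for some finite $b(\ell,n)$. Changes in different tiles are compatible. If $L$ counts the components that are not contained in a single tile, then

$$
\sum_T\rho(T)\le G_w-W(M^w)\le\sum_T\rho(T)+2c^pL. \tag{12}
$$

Follow such a component from one of its orphans. Either the orphan lies in no tile, or the component leaves that tile from a point $z$ within distance $c$ of a side wall or of the inner wall. In the case of the inner wall, $B(z,\ell-c)\subset\mathcal C_w$, and the optimal matching of the window disagrees with $M$ at $z$. Hence $R(z)>\ell-c$.

Let $\varepsilon(\ell)$ be the mean number of points per cell with $R(z)>\ell-c$. It tends to zero by Theorem 1. Since the components are disjoint,

$$
\mathbb EL\le C\big(\ell/n+\varepsilon(\ell)\big)w^{d-1}+O(w^{d-2}),
$$

with $C$ independent of $\ell$ and $n$. By (12), the upper and lower limits of $w^{1-d}\,\mathbb E[G_w-W(M^w)]$ are finite and differ by at most $2c^pC(\ell/n+\varepsilon(\ell))$. Let $n\to\infty$ and then $\ell\to\infty$. The limit exists, and (11) gives (3) for some real $\beta$.

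*Positivity.* We first show that $M$ joins different cells with positive probability. Take an estimate $y$. Since $c>1/2$, some open set outside its cell lies in $B(y,c)$. Delete all targets in $B(y,c)$, and insert into this open set more targets than there are estimates in $B(y,2c)$.

In any matching of the new scene, one inserted target is unmatched. A locally optimal matching must therefore match $y$, and its partner is an inserted target. By Lemma 1(a), it cannot be almost sure that every edge of $M$ stays in one cell. In particular, $\alpha>0$.

By stationarity and Lemma 1(b), there are a coordinate $i$, a cell $Q$ and constants $r,\varepsilon>0$ for which the following event has positive probability:

- some target $x\in Q$ is matched by $M$ across the hyperplane $\{x_i=0\}$ and has $R(x)\le r$;
- distinct matchings of points in $B(x,r+c)$ differ in weight by at least $\varepsilon$.

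Split $\mathcal C_{2w}$ into $2^d$ cubes of side $w$, and let $\tilde M$ be the union of their optimal matchings. It has no edge across $\{x_i=w\}$. Place at least a constant times $w^{d-1}$ translates of the event along this hyperplane, spaced so that the balls involved are disjoint and lie in $\mathcal C_{2w}$.

By (10), each translate that occurs permits an improvement of at least $\varepsilon$, and these improvements are compatible. So $\mathbb EG_{2w}-2^d\,\mathbb EG_w$ is at least a positive constant times $w^{d-1}$. By (3), it equals $2^{d-1}\beta w^{d-1}+o(w^{d-1})$. Hence $\beta>0$. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Gaussian limit

We use the martingale method of [18, 6], with Lemma 3 supplying the required stabilization. Fix $a,b,b'$ and set $H_w=aG_w+bN_w^X+b'N_w^Y$.

Let $\Delta_{k,w}$ be $H_w$ minus its value after $\xi_k$ is resampled. Let $\mathcal F_k$ be generated by the inputs up to $k$ in lexicographic order, and put $\eta_{k,w}=\mathbb E[\Delta_{k,w}\mid\mathcal F_k]$. These are orthogonal martingale differences, and

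$$H_w-\mathbb EH_w=\sum_{k\in\mathbb Z^d}\eta_{k,w}\quad\text{in }L^2.$$

Indeed, this expansion holds for functions of finitely many inputs and extends to $L^2$ by orthogonality.

Let $K_j$ count the points of cell $j$ changed by resampling $\xi_0$, and put $q_j=\mathbb E[KK_j]$. Then $\sum_jq_j=\mathbb EK^2<\infty$. Adding or removing one point changes $H_w$ by a bounded amount, so

$$
\sum_{k\notin\mathcal C_w}\mathbb E\,\eta_{k,w}^2\le C\sum_{k\notin\mathcal C_w}\ \sum_{j\in\mathcal C_w}q_{j-k}=o(w^d).
$$

The original and resampled scenes have the same law, and each reduces to their intersection by finitely many deletions. Their difference in $g$ therefore telescopes into finitely many values, each of which converges by Lemma 3. So $\Delta_{k,w}$, viewed from $k$, converges almost surely as the distance from $k$ to the complement of the window grows. It is dominated by $CK$, so it also converges in $L^2$.

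Consequently, there is a stationary ergodic field of martingale differences $\eta_k$ such that $\|\eta_{k,w}-\eta_k\|_2\to0$ uniformly as that distance grows. By orthogonality,

$$
\Big\|H_w-\mathbb EH_w-\sum_{k\in\mathcal C_w}\eta_k\Big\|_2=o(w^{d/2}).
$$

Thus $w^{-d}\operatorname{Var}H_w\to\sigma^2:=\mathbb E\eta_0^2$.

McLeish's theorem [19] states that the row sums of a martingale difference array converge in law to $N(0,\sigma^2)$ if the largest term tends to zero in $L^2$ and the sum of squares tends to $\sigma^2$ in probability. For the array $w^{-d/2}\eta_k$, the first condition holds because the $\eta_k$ are identically distributed and square integrable. The second is the ergodic theorem. The Cramér–Wold device gives the joint limit.

### C.2 Positive variance

Let $\mathcal K=\sigma(X',Y,\nu)$. Give the points of $\Pi$ independent uniform marks in $[0,1]$, and let $\Pi_t$ be the marked points with mark at most $t$. Write $\nabla_xH_w$ for the change in $H_w$ when a target is added at $x$. The Poisson covariance identity [20, Ch. 20], applied conditionally on $\mathcal K$, gives

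$$
\mathbb E\operatorname{Var}(H_w\mid\mathcal K)=\int_0^1\mathbb E\int_{\mathcal C_w}\mathbb E[\nabla_xH_w\mid\Pi_t,\mathcal K]^2\,\nu(x)\,dx\,dt .
$$

By (6) and Lemma 3, $\nabla_xH_w$ converges boundedly to $af(x\mid\omega)+b$ away from the boundary. Stationarity and dominated convergence yield

$$
\sigma^2\ge\int_0^1\mathbb E\int_{\mathcal C_1}\mathbb E[af(x\mid\omega)+b\mid\Pi_t,\mathcal K]^2\,\nu(x)\,dx\,dt .
$$

Suppose that $\sigma=0$. Letting $t\uparrow1$ and using martingale convergence, stationarity and continuity in $x$, we find that almost surely $af(\cdot\mid\omega)+b$ vanishes identically.

By Step 1 of Lemma 3, $f$ vanishes on a ball, so $b=0$. No target coincides with an estimate $y$, so $m(y\mid\omega)<c^p$ and $f(y\mid\omega)>0$. Hence $a=0$. This proves Theorem 3. ∎

### C.3 The OSPA score

Every edge has weight below $c^p$, so $\alpha<c^p\lambda$ and $\mathsf O_\infty>0$. Almost sure convergence follows from (2), Theorem 2 and the ergodic theorem.

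For $d=2$, Theorems 2 and 3 give

$$
w^{-1}\big(G_w-\alpha w^2,\ N_w-\lambda w^2\big)\Rightarrow(\zeta_G-\beta,\ \zeta_*),
$$

and the left side is bounded in $L^2$. The delta method applied to (2) gives (4).

Since $0\le G_w\le c^pN_w$, we also have, including when $N_w=0$,

$$
\mathsf O_\infty^{p-1}\,|\mathsf O_w-\mathsf O_\infty|\le|\mathsf O_w^p-\mathsf O_\infty^p|\le\frac{|G_w-\alpha w^2|+c^p|N_w-\lambda w^2|}{\lambda w^2}.
$$

So $w(\mathsf O_w-\mathsf O_\infty)$ is bounded in $L^2$, and its mean converges. Equation (5) follows from $\mathbb E\max(\zeta_X,\zeta_Y)=s/\sqrt{2\pi}$.

Finally, suppose that Assumption 4 holds and $\lambda_X=\lambda_Y$. By Theorem 3, $\zeta=\zeta_X-\zeta_Y$ has positive variance. The limit in (4) is the sum of $u\zeta+v|\zeta|$, with $v>0$, and an independent, possibly constant, Gaussian variable. By Cramér's decomposition theorem, it can be Gaussian only if $u\zeta+v|\zeta|$ is. That variable is nonnegative and nonconstant if $|u|\le v$, and its density jumps at zero otherwise. This proves Theorem 4. ∎

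## Appendix D. Proof of Proposition 1

Let $\xi_k$ contain the trajectories that start in cell $k$ and the sensors located there. Each sensor carries its clutter and, for each scan, an i.i.d. sequence of seeds. It uses these seeds to generate the detections of the targets in range, in order of distance. The scene is an equivariant function of this i.i.d. field, which gives Assumption 1.

Let $n_0$ be the total number of trajectories in the two versions of $\xi_0$. It is a Poisson variable. Resampling $\xi_0$ changes at most $n_0$ targets. It affects only the sensors in cell $0$ and those within range of one of these trajectories at some scan. For a local tracker, this gives $K\le C(1+n_0)$, so Assumption 3 holds.

Now condition on the sensors. Trajectories, marked by their detections, form a Poisson process with some intensity $\mu$, independent of the clutter. Those that are never detected form a Poisson process independent of the others. Every trajectory escapes detection with positive probability, so the final positions of the undetected ones have an intensity $\nu>0$. This is Assumption 4.

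Let $x_\tau$ and $z_\tau$ be the final position and the detections of a trajectory $\tau$ that is alive at the last scan. For $h\ge0$, the Mecke formula [20, Ch. 4] gives

$$
\mathbb E\sum_{x\in X}h(x,X-x,\mathcal Z)=\mathbb E\int h(x_\tau,X,\mathcal Z+z_\tau)\,\mu(d\tau).
$$

The undetected trajectories contribute $\mathbb E\int h(x,X,\mathcal Z)\nu(x)\,dx$. If the left side vanishes, so does $\mathbb E\int h(x,X,\mathcal Z)\,dx$.

Conversely, the intensity of $x_\tau$ is a multiple of Lebesgue measure. Given $x_\tau$, the finitely many detections have a law that is absolutely continuous with respect to products of clutter intensities. By the multivariate Mecke formula for the clutter, the law of $(X,\mathcal Z+z_\tau)$ is absolutely continuous with respect to that of $(X,\mathcal Z)$. This gives the reverse implication. Since $Y$ is a function of $\mathcal Z$, Assumption 2 follows.

For two independent Poisson processes, let $\xi_k$ be their restriction to cell $k$ and take $\Pi=X$. Assumptions 1, 3 and 4 are immediate, and Assumption 2 is the Mecke formula. ∎
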